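# On the Evolution of Conjunctions: Arbitrary Product Distributions, Known or Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the evolution of conjunctions by local search under Boolean loss. Diochnos [3] proved that monotone conjunctions evolve in their natural representation when the variables are independent and share one known bias $p$. We extend this result to *all product distributions*, with bounds that do not depend on the biases.

When the biases are given, monotone conjunctions evolve from any initial hypothesis in $O(n\log(2/\delta))$ generations, with failure probability $\delta$. When they are not given, a single mutator evolves all conjunctions, monotone or not, under every product distribution with polynomial resources. In both results the hypothesis class is the concept class, a hypothesis is just a set of literals, and a mutation adds or deletes one literal. Both results remain true under $O(\log(n/\varepsilon))$-wise independence.

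**Keywords:** evolvability, conjunctions, local search, proper learning, product distributions, neutral mutations, correlation, Boolean loss

## 1 Introduction

Valiant's model of *evolvability* [14] asks which functions can be acquired by mutation and selection with polynomial resources. It restricts PAC learning [13]: examples affect the next hypothesis only through noisy comparisons of fitness.

Feldman [7] showed that the model has the power of correlational statistical queries. In particular, conjunctions are evolvable under any fixed distribution, by a mechanism built for that distribution. His reduction uses randomized hypotheses that record the state of a simulated learner. He also showed that no mechanism evolves monotone conjunctions under all distributions with Boolean loss [8], although one does with quadratic loss and real-valued hypotheses [9]. For Boolean loss this leaves two questions. Under which distributions can conjunctions evolve in their own representation? How much must the mutator know about the distribution?

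Valiant's swapping algorithm [14] handles monotone conjunctions under the uniform distribution. An extension to general conjunctions, due to Jacobson, is analyzed by Kanade, Valiant and Vaughan [11]. Diochnos and Turán [5] found that correlation has local optima under product distributions, and obtained positive results after replacing correlation by covariance. Angelino and Kanade [1] pointed out that for biased product distributions no mechanism was known apart from Feldman's reduction. (They discuss disjunctions, which are equivalent by De Morgan's laws.)

The closest work to ours is that of Diochnos [3]. For *binomial* distributions, where all variables have the same known bias $p$, he showed that the swapping algorithm converges in $\tilde O(n)$ generations, and in $O(\log_{1/p}(1/\varepsilon))$ generations from a short hypothesis. Even for fixed $n$ and $\varepsilon$, his sample bound diverges as $p$ approaches one of the numbers $2^{-1/j}$, $j\le n$. He later analyzed a $(1+1)$ evolutionary algorithm for $p\in(0,1/3]\cup\{1/2\}$, including one setup that serves all $p\in[\alpha,1/3-4\alpha/9]\cup\{1/3,1/2\}$ [4].

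Here we allow $n$ arbitrary biases in $[0,1]$.

- Theorem 1 keeps the setting of [3]: known biases, monotone hypotheses and Boolean loss. It gives $O(n\log(2/\delta))$ generations under every product distribution, with a sample size independent of the biases.
- Theorem 2 removes the knowledge of the biases. One mutator, given only $n$ and $\varepsilon$, evolves general conjunctions in their natural representation under every product distribution.

The generality has a price. For a fixed binomial distribution the sample bounds of [3] are smaller than ours. The polynomial in Theorem 2 has very large degree, and its mutator uses negated literals even when the target is monotone.

Several tools are borrowed. Using the tolerance to answer threshold queries, and restarting through neutral mutations, are ideas of Feldman [7]. The pruned tree search of Section 5.1 follows Goldreich and Levin [10] and Kushilevitz and Mansour [12]. Lemma 3 is the two-source extractor argument of Chor and Goldreich [2]. The new difficulty is that a satisfiable conjunction has no neutral memory. Whatever we write in it changes, by an unknown factor, the fitness that we want to measure. The extractor lets us find a conjunction that encodes its own fitness.

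Section 2 recalls the model and Section 3 presents the two algorithms. Section 4 collects the basic lemmas. Section 5 shows how the second algorithm adapts to an unknown distribution. Section 6 proves convergence, Section 7 derives the theorems, and Section 8 contains closing remarks.

## 2 Definition of Evolvability

Boolean functions take the values $1$ (true) and $-1$ (false). The *performance* of a hypothesis $h$ for a target $c$ under a distribution $\mathcal D$ on $\{0,1\}^n$ is
$$\mathrm{Perf}_{\mathcal D}(h,c)=\mathbb E_{x\sim\mathcal D}[h(x)c(x)]=1-2\Pr[h\ne c].$$
The *empirical performance* $\nu(h)$ is the corresponding average over $s$ fresh examples. Throughout, $\varepsilon,\delta\in(0,1)$.

**Definition 1 (Mutator; after [14, 3]).** Given $h$, $n$ and $\varepsilon$, a mutator produces in randomized polynomial time a weighted neighborhood that contains $h$. Every normalized weight is at least inverse polynomial. The mutator also computes a *tolerance* $t$, deterministically and in polynomial time. A neighbor $h'$ is *beneficial* if $\nu(h')>\nu(h)+t$, *deleterious* if $\nu(h')<\nu(h)-t$, and *neutral* otherwise. The next hypothesis is drawn according to the weights from the beneficial neighbors or, if there are none, from the neutral ones. All tolerances lie between two polynomials $t_{\min}(1/n,\varepsilon)$ and $t_{\max}(1/n,\varepsilon)$, and some fixed power of $t_{\max}$ is at most $t_{\min}$.

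**Definition 2 (Goal of evolution; after [14, 3]).** A mutator *evolves* a class $\mathcal C$ over a family of distributions if there are polynomials $s$ and $g$ in $n,1/\varepsilon,1/\delta$ with the following property. For every distribution in the family, every $c\in\mathcal C$ and every initial hypothesis, the hypothesis of generation $g$ has performance at least $1-\varepsilon$ with probability at least $1-\delta$.

## 3 Preliminaries

A conjunction is a set of literals. It is *contradictory* if it contains both literals of some variable, and it *mentions* a variable if it contains at least one of them. We write $h+\ell$ and $h-\ell$ for adding and deleting a literal; either operation is a *toggle*.

Fix a product distribution. A literal $\ell$ is true with probability $p_\ell$, and $q_\ell=1-p_\ell$. Let $P(h)$ be the probability that $h$ is true. Then
$$\mathrm{Perf}(h,c)=1-2P(c)-G(h),\qquad\text{where } G(h)=2P(h)-4P(h\cup c). \tag{1}$$
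The *cost* of a mutation $h\to h'$ is $G(h')-G(h)$. Note that
$$|G(h)|\le 2P(h),\qquad |G(h)-G(h')|\le2\Pr[h\neq h'],\qquad G(h)=G(h+\ell)+G(h+\bar\ell).$$
We call $h$ *compatible* if $h\cup c$ is not contradictory. In that case
$$G(h)=2P(h)\,(1-2U(h)),\qquad\text{where } U(h)=P(c\setminus h)\ge P(c). \tag{2}$$
Otherwise $G(h)=2P(h)\ge0$.

Let $N=2^L$ be the least power of two with $N\ge100n/\varepsilon$, so $N\ge128$. The target is *rare* if $P(c)<\varepsilon/4$ and *common* otherwise. For a rare target it suffices to achieve $G(h)\le\varepsilon/2$. A common target has $P(c)\ge25/N$. By the union bound, a noncontradictory conjunction $S$ satisfies
$$P(S)\le 3/4\ \Longrightarrow\ q_\ell\ge 1/(4n)\ge 25/N\ \text{ for some }\ell\in S. \tag{3}$$

Neighbors have equal weights unless stated otherwise, and repeated neighbors are merged.

### 3.1 The Window Algorithm

Here targets and hypotheses are monotone, and the biases are given as rational numbers. A variable $x$ is *light* if $q_x<1/N$, *heavy* if $p_x<\varepsilon/4$, and *active* otherwise. Light variables are never toggled. They are all true with probability at least $1-\varepsilon/100>0.99$. A common target has no heavy variable.

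List the active variables as $Z=\{z_1,\dots,z_m\}$, in nondecreasing order of $p$. The distribution is *deep* if $P(Z)<N^{-7}$ and *shallow* otherwise.

In the deep case, let $j_0$ be the least $j$ with $P(\{z_1,\dots,z_j\})\le N^{-2}$. For $j_0\le j\le m$, let $i(j)$ be the largest index for which the *window*
$$W_j=\{z_{i(j)+1},\dots,z_j\}$$
has probability at most $N^{-2}$. Then
$$N^{-3}\le P(W_j)\le N^{-2},\qquad i(j_0)=0,\qquad i(j+1)-i(j)\in\{0,1\}. \tag{4}$$
The lower bound holds because active variables have $p\ge1/N$. The other two claims hold because shifting an interval to the right cannot lower its probability. It follows that $j_0<m$. Put $B=W_{j_0}+z_m$ in the deep case and $B=Z$ in the shallow case.

**Algorithm 1.** The neighborhood consists of $h$ and the proposals of the first rule that applies. The tolerance is $1/N$ unless stated otherwise.

1. *Rewind*, if $B\subseteq h$ and either the distribution is deep or $P(h)<N^{-8}$. Propose deleting the first non-light variable of $h\setminus B$. If there is none, propose deleting $z_m$.
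2. *Refill*, if $P(h)<N^{-8}$. Propose adding the first variable of $B\setminus h$.
3. *Slide*, if the distribution is deep, $P(h)\le N^{-2}$ and $z_m\notin h$. Let $j$ be the largest index with $z_j\in h$, or $0$ if there is none. Propose adding $z_{j+1}$. If $j\ge j_0$, $i(j)\ge1$, and $h$ contains both $W_j$ and $z=z_{i(j)}$, also propose deleting $z$. Give this deletion $N$ times the weight of each other neighbor, and use tolerance $(2-1/N)\,q_zP(h-z)$.
4. *Climb*, otherwise. Propose all toggles of non-light variables, with tolerance $N^{-9}$. In the deep case, omit the deletion of $z_m$ if $P(h-z_m)<1/N$.

### 3.2 The Oblivious Algorithm

Now targets and hypotheses are arbitrary sets of literals, and the biases are unknown. Set
$$k=100L,\quad \eta=N^{-3},\quad \tau=N^{-4},\quad t_0=N^{-212},\quad \lambda=N^{-600},\quad \beta=\lambda^3 .$$

A hypothesis is *dormant* if it contains both $x_1$ and $\bar x_1$, and *awake* otherwise. Dormant hypotheses all have $G=0$, so evolution can run a program on them through neutral mutations.

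For dormant $h$, obtain $\mathrm{open}(h)$ by deleting $\bar x_1$ if $h$ mentions $x_2$, and by deleting $x_1$ otherwise. For awake $h$, obtain $\mathrm{close}(h)$ as follows. If $h$ is empty, is contradictory, or mentions $x_1$, add a uniformly random missing literal of $x_1$. Otherwise add the negation of the first literal of $h$. For nonempty $h$, the result is contradictory, and at most three closings make $h$ dormant.

The program assigns an *instruction* to each dormant $h$. An instruction is one of the following.

- A *move*: a possibly random toggle that keeps $h$ dormant.
- A *probe*: a threshold $t$ determined by $h$, together with two moves. These lead to $h_{\rm hi}$ (the answer *high*) and $h_{\rm lo}$ (the answer *low*).

**Algorithm 2.** Choose one of the $2n$ literals uniformly. With probability $\beta^2$, form a *random mutant* by toggling it. With probability $\beta$, form a random mutant by deleting it if it is present. With the remaining probability there is no random mutant.

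1. If $h$ is awake, the neighbors are $h$, $\mathrm{close}(h)$ and the random mutant, if any.
2. If $h$ is dormant and there is a random mutant, the neighbors are $h$ and the mutant.
3. Otherwise, if the instruction is a move to $h'$, the neighbors are $h$ and $h'$.
4. Otherwise the instruction is a probe. With probability $\lambda$ the neighbors are $h$ and $h_{\rm lo}$. With probability $1-\lambda$ they are $h,h_{\rm hi},\mathrm{open}(h)$, with weights $\beta,\beta,1-2\beta$.

The tolerance is $t$ if $h$ is dormant and its instruction is a probe with threshold $t$. It is $t_0$ otherwise.

**The program.** If $n\le 5+2k$, every instruction toggles a uniformly random literal of $x_2,\dots,x_n$. Suppose from now on that $n>5+2k$. We call $x_1,\dots,x_5$ the *control* variables, the next $2k$ variables the *register*, and the rest the *data* variables. Let $A$ be the data part of $h$.

The register is read as a pair $(u,v)\in\{0,1\}^k\times\{0,1\}^k$, where a bit is $1$ when its variable is mentioned. Let $f(u,v)$ be the first $22L$ bits of the product $uv$ in $\mathrm{GF}(2^k)$, in a fixed basis. The set
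$$\Theta=\{N^{-1}(1+\eta)^{-j}: j=0,1,2,\dots\}\cap[N^{-207},N^{-1}]$$
has fewer than $N^5$ elements, and $2n\le N$. Hence $22L$ bits can encode any tuple $(a,\ell,t_1,t_2,t_3,t_4)$ of two literals and four members of $\Theta$. Such a tuple is a *claim* if $a$ and $\ell$ belong to distinct data variables and
$$t_1t_3\ge(1+\eta)\,t_2t_4. \tag{5}$$

The instruction depends on which of $x_3,x_4,x_5$ are mentioned. Below, $x$ is the last data variable mentioned. An instruction that cannot be carried out leaves $h$ unchanged.

- **Erase** ($x_3$ is mentioned). Delete the first literal on a register or data variable.
- **Descend** (only $x_4$). If both $x$ and $\bar x$ are present, delete the literal $x$. Otherwise probe with threshold $\tau$. On *high*, add the positive literal of the next data variable (the first one if $A=\emptyset$). On *low*, or if there is no next variable, add $x_5$.
- **Retreat** (only $x_4$ and $x_5$). If $\bar x$ is present without $x$, delete it. If $x$ is present without $\bar x$, add $\bar x$. If both are present, delete $x_5$.
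- **Shuffle** (only $x_5$). Choose uniformly among the toggles of the $4k$ register literals and, when allowed, the deletion of $x_5$. This deletion is allowed if $f(u,v)$ encodes a claim such that $a\in A$ and $A$ does not mention the variable of $\ell$.
- **Test** (none of the three). If $f(u,v)$ encodes no claim, add $x_5$. Otherwise the test is at *position* $1,2,3$ or $4$ according as $A\cap\{a,\ell\}$ is $\{a\}$, $\emptyset$, $\{\ell\}$ or $\{a,\ell\}$. At position $i$, probe with threshold $t_i$. The *expected* answer is *high* for odd $i$ and *low* for even $i$. On the expected answer, go to position $i+1$ or $i-1$ with equal probability. On the other answer, go to $i-1$. Going to position $0$ or $5$ means adding $x_5$, which ends the test.

Adjacent positions differ by one toggle. A test that ends at position $0$ restores the data part. A test that ends at position $5$ *passes*, and its net effect is to add $\ell$.

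## 4 Foundations for Evolvability

Suppose that $c$ is not contradictory. A literal $\ell$ is *good* if $\ell\in c$, *wrong* if $\bar\ell\in c$, and *free* otherwise.

**Lemma 1 (One Literal).** *Suppose $b$ does not mention the variable of $\ell$. Then $G(b+\ell)$ equals $G(b)-2q_\ell P(b)$ if $\ell$ is good, $p_\ell G(b)$ if $\ell$ is free, and $2p_\ell P(b)$ if $\ell$ is wrong.*

*Proof.* Adding $\ell$ multiplies $P(b)$ by $p_\ell$. It multiplies $P(b\cup c)$ by $1$, $p_\ell$ and $0$ in the three cases. ∎

**Lemma 2 (Two Literals).** *Let $a,\ell$ be literals of distinct variables not mentioned by $b$, and put*
$$E=G(b+a)\,G(b+\ell)-G(b)\,G(b+a+\ell).$$
*If $a$ or $\ell$ is free, then $E=0$. If both are good, then $E=8q_aq_\ell P(b)P(b\cup c)$. If $a$ is good and $\ell$ is wrong, then $E\le0$.*

*Proof.* The free case follows from Lemma 1. If both are good, put $R=2P(b)$ and $S=4P(b\cup c)$. Then
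$$E=(p_aR-S)(p_\ell R-S)-(R-S)(p_ap_\ell R-S)=q_aq_\ell RS.$$
Finally, the identity $G(h)=G(h+\ell)+G(h+\bar\ell)$ shows that negating $\ell$ negates $E$. ∎

**Lemma 3 (Large Rectangles; cf. [2]).** *If $X,X'\subseteq\{0,1\}^k$ and $|X||X'|\ge 2^kN^{44}$, then $f$ maps $X\times X'$ onto $\{0,1\}^{22L}$.*

*Proof.* For nonzero $\alpha\in\{0,1\}^{22L}$, the bilinear form $\alpha\cdot f(u,v)$ is nondegenerate. So the matrix $((-1)^{\alpha\cdot f(u,v)})_{u,v}$ has orthogonal rows and norm $2^{k/2}$. Its sum over $X\times X'$ is therefore at most $\sqrt{2^k|X||X'|}$ in absolute value. By Fourier inversion, every value has at least
$$N^{-22}\Big(|X||X'|-(N^{22}-1)\sqrt{2^k|X||X'|}\Big)>0$$
preimages in $X\times X'$. ∎

### 4.1 On Tolerance and Accuracy

Put $\sigma=N^{-11}$ for Algorithm 1 and $\sigma=t_0/2$ for Algorithm 2. Until Section 7 we analyze the *accurate process*, in which any empirical performance that errs by more than $\sigma/2$ is replaced by the true value.

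At tolerance $t$, a mutation of cost $D$ is then deleterious if $D>t+\sigma$, and is not deleterious if $D\le t-\sigma$. It is beneficial if $D<-t-\sigma$, and is not beneficial if $D\ge-t+\sigma$. In particular, beneficial mutations have negative cost.

**Lemma 4 (Sliding).** *Let $c$ be common and suppose Slide applies. The proposed addition is neutral. If the deletion of $z$ is proposed, it is deleterious exactly when $z$ is good.*

*Proof.* If no deletion is proposed, the tolerance is $1/N$ and the addition changes $G$ by at most $2N^{-2}$.

Otherwise let $d=q_zP(h-z)\ge N^{-9}$, so that $t=(2-1/N)d$ and $d/N>\sigma$. Since $q_{z_{j+1}}\le q_z$, the addition changes $G$ by at most $2q_zP(h)=2p_zd\le(2-2/N)d$. By Lemma 1 and (2), deleting $z$ costs $2d$ if $z$ is good. If $z$ is free, it costs $2d(1-2U(h-z))\le(2-2/N)d$. ∎

### 4.2 On Executing the Program

An answer to a probe is *correct* if it is *high* and $G(\mathrm{open}(h))\ge t-\sigma$, or if it is *low* and $G(\mathrm{open}(h))\le t+\sigma$. An *ideal run* is an execution of the program in which every answer is correct and every move, given the past, has its prescribed distribution.

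**Lemma 5 (Execution).** *As long as every probe satisfies $G(\mathrm{open}(h))\ge0$, Algorithm 2 can be coupled with an ideal run as follows. Except with conditional probability at most $10\lambda$, the next instruction is executed as in the ideal run, within $\lambda^{-2}$ generations.*

*Proof.* First suppress random mutants. Dormant neighbors are neutral, and the probability of selecting a proposed move does not depend on which toggle was drawn. So moves have the prescribed distribution. A plain move takes at most two generations in expectation.

Consider a probe. At $\mathrm{open}(h)$ the neighbors are $\mathrm{open}(h)$ and $h$. The latter is not deleterious, so evolution returns to $h$ in at most two generations in expectation. Each generation spent at $h$ gives the answer *low* with probability $\lambda/2$. The expected duration of the probe is thus at most $6/\lambda$, and it exceeds $\lambda^{-2}$ with probability at most $6\lambda$.

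If $G(\mathrm{open}(h))>t+\sigma$, opening is always deleterious, and the answer is *low* with probability $\lambda$. If $G(\mathrm{open}(h))<t-\sigma$, opening is always neutral. Each generation at $h$ then gives *high* with probability at most $\beta$, for a total of at most $2\beta/\lambda\le\lambda$. In the remaining case both answers are correct.

Finally, a random mutant appears within $\lambda^{-2}$ generations with probability at most $2\beta\lambda^{-2}=2\lambda$. ∎

Random mutants also have a use. Fix a toggle, and suppose either that it is beneficial, or that $h$ is dormant and the toggle is not deleterious. Then it occurs in the next generation with probability at least $\beta^2/(4n)$. We call this a *lucky step*. Any constant number of prescribed lucky steps occur in succession with probability $N^{-O(1)}$.

## 5 Adaptation to an Unknown Distribution

This section concerns ideal runs, for a common target and $n>5+2k$.

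Let $y_i$ be the literal of $x_i$ in $c$ if there is one, and otherwise a literal of $x_i$ with probability at least $1/2$. Put $Y=\{y_1,\dots,y_n\}$. Adding a member of $Y$ on a new variable to $h$ multiplies $P(h\cup c)$ by at least $1/2$. Hence $P(S)\ge2^{-|S|}P(c)$ for $S\subseteq Y$.

Let $F_0=\{y_1,y_2\}$ if $y_1=x_1$, and $F_0=\{y_1\}$ otherwise. If a dormant hypothesis agrees with $F_0$ on $x_2$, then opening it leaves $y_1$.

Let $c_{\rm d}$ be the data part of $c$, and put $V(A)=P(c_{\rm d}\setminus A)$. A data part $A$ is *ripe* if $V(A+\ell)\ge\frac12-\frac1N$ for some literal $\ell$. If $A$ is unripe and the data part of $h$ is contained in $A+\ell$ for some $\ell$, then
$$G(h)\ge 4P(h)/N\ge0. \tag{6}$$
For compatible $h$ this follows from (2), since $U(h)\le V(A+\ell)$. For incompatible $h$ we have $G(h)=2P(h)$.

### 5.1 Finding the Scale

Probes can only measure values of $G$ that are as small as a tolerance. The first task is therefore to make $P(A)$ small, but not too small. Call a data part $K$ *usable* if $P(K\cup c)\ge N^{-5}$ and either $K$ is ripe or $P(K)\le N^{-2}$.

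**Lemma 6 (Tree Search).** *Start with empty register and data, and with control part $\{x_1,\bar x_1\}\cup F$, where $F=F_0+y_4$. An ideal run reaches a usable data part within $N^5$ instructions. All probes before that have $G(\mathrm{open}(h))\ge0$.*

*Proof.* Consider the binary tree whose nodes are the assignments to initial segments of the data variables. Descend and Retreat traverse this tree depth first. On entering a node $K$, the run probes $G(F\cup K)$, and it visits the children of $K$ exactly when the answer is *high*. Each node accounts for at most four instructions.

A node answered *high* has $G(F\cup K)\ge\tau/2$, so $P(K)\ge\tau/4$. Nodes of equal depth are disjoint events. Thus at most $1+8n/\tau$ nodes are entered, and the traversal takes at most $N^5$ instructions.

Suppose an entered node has $G(F\cup K)<0$. Then $K$ is compatible and $V(K)>1/2$, so $K$ is ripe. If $K$ is the root, it is usable. Otherwise its parent $K^-$ has $G(F\cup K^-)>0$, so the last literal of $K$ is good by Lemma 1. Hence
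$$P(K\cup c)=P(K^-\cup c)\ge(\tau/4)P(c)\ge N^{-5},$$
and $K$ is usable. This proves the assertion about probes.

It remains to show that some usable node is entered. Let $K$ be the shortest node contained in $Y$ with $G(F\cup K)\le2\tau$. If there is none, let $K$ be the whole data part of $Y$, which is ripe. All proper ancestors of $K$ are answered *high*, so $K$ is entered. Either $K$ is the root or its parent has probability at least $\tau$. In both cases $P(K\cup c)\ge\tau P(c)/2\ge N^{-5}$. If $K$ is unripe, (6) gives $4P(F)P(K)/N\le2\tau$. Since $P(F)\ge P(c)/8\ge3/N$, we get $P(K)\le N^{-2}$. ∎

### 5.2 Identifying Good Literals

Now let the control part be $\{x_1,\bar x_1,x_5\}\cup F_0$, so that the run alternates between Shuffle and Test. We maintain the following condition between tests:
$$P(A\cup c)\ge N^{-5},\qquad P(A)\le N^{-2},\qquad A\text{ contains a good literal }a^*\text{ with }q_{a^*}\ge1/N. \tag{7}$$
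Adding good literals preserves (7). A test with register part $J$ and claim $(a,\ell,t_1,\dots,t_4)$ probes the conjunctions
$$Q_1=b+a,\quad Q_2=b,\quad Q_3=b+\ell,\quad Q_4=b+a+\ell,\qquad\text{where } b=F_0\cup J\cup(A-a).$$
Write $G_i=G(Q_i)$. While $A$ is unripe, every $G_i$ is nonnegative by (6). Note also that $\sigma\le\eta t/100$ for all $t\in\Theta$.

**Lemma 7 (Soundness).** *Let $A$ be unripe and satisfy (7). Whatever the register contains, a test passes only if $\ell$ is good.*

*Proof.* A passing test has received the expected answer at all four positions. By (5),
$$G_1G_3\ge(1-\eta/100)^2\,t_1t_3>(1+\eta/100)^2\,t_2t_4\ge G_2G_4 .$$
By Lemma 2, neither $a$ nor $\ell$ is free. Since $A$ is compatible, $a$ is good. By Lemma 2 again, $\ell$ is not wrong. ∎

The thresholds of a test are read from the register, while the values $G_i$ depend on the unknown probability of the register part. The next lemma shows that the two can be made to agree.

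**Lemma 8 (Completeness).** *Let $A$ be unripe and satisfy (7). There is a register part that allows a test in which every correct answer is the expected one.*

*Proof.* Take $a=a^*$. By (3) there is a literal $\ell\in c_{\rm d}\setminus A$ with $q_\ell\ge1/N$. Since $A$ is compatible, it does not mention the variable of $\ell$.

For $u\in\{0,1\}^k$, let $J_u$ be the subset of $Y$ on the first half of the register that is read as $u$. Define $J'_v$ likewise on the second half. Both $P(J_u)$ and $P(J_u\setminus c)$ lie in $[2^{-k}P(c),1]\subseteq[e^{-k},1]$. Give $u$ the color
$$\big(\lfloor -N^5\ln P(J_u)\rfloor,\ \lfloor -N^5\ln P(J_u\setminus c)\rfloor\big),$$
and color $v$ in the same way. There are at most $(kN^5+1)^2\le N^{14}$ colors. Since $2^k=N^{100}$, the largest color classes $X,X'$ satisfy the hypothesis of Lemma 3.

Fix one point of $X\times X'$, and let $g_i$ be the value of $G_i$ for its register part $J_u\cup J'_v$. Moving to another point of $X\times X'$ changes each of $P(Q_i)$ and $P(Q_i\cup c)$ by a factor of at most $e^{2N^{-5}}\le1+3N^{-5}$. Using $P(Q_i\cup c)\le P(Q_i)/2$ and (6) at the fixed point, we get
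$$|G_i-g_i|\le12N^{-5}P(Q_i)\le3N^{-4}g_i. \tag{8}$$

We need two more facts about the fixed point. First, $P(Q_i)\ge2^{-2k-2}P(A\cup c)$ and $P(Q_i)\le P(A)/p_a$. With (6), (7) and $p_a\ge25/N$, this gives
$$N^{-206}\le g_i\le 2/(25N).$$
Second, Lemma 2 and $g_1,g_3\le2P(b)$ give
$$g_1g_3-g_2g_4\ge 8N^{-2}P(b)^2P(c)\ge50\eta\,g_1g_3 ,$$
so $\ln\frac{g_1g_3}{g_2g_4}\ge50\eta$.

Consecutive members of $\Theta$ have logarithms at most $\eta$ apart. Choose $t_i\in\Theta$ with $\ln(g_i/t_i)\in[2\eta,3\eta]$ for odd $i$, and $\ln(t_i/g_i)\in[2\eta,3\eta]$ for even $i$. Then $\ln\frac{t_1t_3}{t_2t_4}\ge38\eta$, so $(a,\ell,t_1,\dots,t_4)$ is a claim.

By Lemma 3, some $(u,v)\in X\times X'$ encodes this claim. At that point (8) gives $|\ln(G_i/g_i)|\le\eta$. Hence $G_i\ge e^{\eta}t_i>t_i+\sigma$ for odd $i$, and $G_i\le e^{-\eta}t_i<t_i-\sigma$ for even $i$. ∎

**Corollary 1.** *Starting from (7), an ideal run reaches a ripe data part within $N^{585}$ instructions with probability at least $0.99$. Condition (7) is preserved, and all probes until then have $G(\mathrm{open}(h))\ge0$.*

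*Proof.* We check ripeness between tests. The second sentence follows from Lemma 7 and (6).

Let $M=4k+1$. From any state, a test in progress ends within four instructions with probability at least $2^{-4}$. Suppose the register then differs in $d$ literals from the one given by Lemma 8. The next $d+1$ instructions toggle exactly these literals and start a test with probability at least $d!/M^{d+1}\ge e^{-M}/M$. That test passes in four instructions with probability $2^{-4}$.

Thus every block of $M+8\le N^2$ instructions adds a good literal with conditional probability at least $2^{-8}e^{-M}/M\ge N^{-582}$. At most $n$ additions are needed. The expected number of instructions is at most $nN^{584}\le N^{585}/100$, and Markov's inequality applies. ∎

## 6 Convergence

### 6.1 Known Biases and Rare Target

Suppose $G(h)>\varepsilon/4$. Then $P(h)>\varepsilon/8>N^{-2}$, so Climb applies. Also $U(h)<1/2$, so by (3) and Lemma 1 some good variable is beneficial to add. No deletion has negative cost. The selected mutation is therefore an addition that lowers $G$.

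Hence $G\le\varepsilon/4$ within $n$ generations. Only from such a hypothesis can $G$ increase, and then by at most $2/N\le\varepsilon/4$. So $G\le\varepsilon/2$ from generation $n$ on.

### 6.2 Known Biases and Common Target

Call $h$ *final* if it agrees with $c$ on all non-light variables. A final hypothesis has $\Pr[h\ne c]\le\varepsilon/100$, $P(h)\ge0.99P(c)$ and $U(h)\ge0.99$. Climb applies to it, and by Lemma 1 every proposed toggle costs more than $N^{-2}$. So a final hypothesis never changes.

**Lemma 9.** *From any hypothesis, Algorithm 1 reaches a final one within $100n$ generations with probability at least $1/2$.*

*Proof.* We count the mutations that change the hypothesis.

*Climbing.* Suppose Climb applies and $h$ is not final. Then $P(h)\ge N^{-8}$. If a non-light good variable is missing, adding it lowers $G$ by at least $2N^{-9}$. Otherwise $U(h)\ge0.99$, and deleting any non-light free variable lowers $G$ by at least $1.9N^{-9}$. Some such deletion is proposed, because if $z_m$ is the only candidate then $P(h-z_m)\ge0.99P(c)\ge1/N$. So the selected mutation is always beneficial.

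By Lemma 1, climbing never deletes a good variable, so $U$ does not decrease. It adds free variables only while $U<1/2$, and deletes them only while $U>1/2$. A stretch of climbing thus has at most $2n$ mutations.

A stretch that starts with $z_m\in h$ cannot lead to Slide. Indeed, if it deletes $z_m$, then at that moment $P\ge1/N$ and $U>1/2$. Only good variables are added afterwards, so $P\ge P(c)/N>N^{-2}$.

*Resetting.* A stretch of sliding has at most $2n$ mutations. It keeps $P\le N^{-2}$, so it ends only when $z_m$ is added or Refill applies. Consequently, within $6n$ mutations from any start, either the hypothesis is final or one of Rewind and Refill applies. The mutations of Refill are neutral and lead to Rewind.

In the shallow case, $P(h)<N^{-8}$ forces $h$ to contain a heavy variable. Rewind deletes such variables, at nonpositive cost since $U\ge0.99$, until $P(h)\ge N^{-8}$. Climbing then deletes the remaining non-light free variables, and the hypothesis becomes final.

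In the deep case, the mutations of Rewind are neutral, because $W_{j_0}$ stays in $h$. They end with a hypothesis whose non-light part is $W_{j_0}$.

*One pass of the window.* Say that a *miss* occurs if Slide adds $z_{j+1}$ while the deletion of a free variable is also proposed. By Lemma 4 and the choice of weights, a pass contains a miss with probability at most $n/N\le1/100$.

Suppose there is no miss. By (4) and Lemma 4, the non-light part of $h$ always consists of $W_j$, the good variables among $z_1,\dots,z_j$, and possibly $z_{i(j)}$. Thus $P(h)\ge0.99\,P(c)\,N^{-3}\cdot N^{-1}\ge N^{-5}$, and sliding continues until $z_m$ is added.

At that point $h$ contains all non-light good variables, and its non-light free variables lie in $W_{m-1}+z_m$. The windows $W_{j_0}$ and $W_{m-1}$ are disjoint, since otherwise they and $z_m$ would cover $Z$, giving $P(Z)\ge N^{-7}$. The window $W_{j_0}$ contains a free variable, since $P(W_{j_0})<P(c)$. So $B\not\subseteq h$, and Climb applies. From here climbing only deletes free variables, and it continues until the hypothesis is final.

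In total at most $12n$ mutations are needed. Each generation at a non-final hypothesis produces one with probability at least $1/2$. By Markov's inequality, the probability of failure within $100n$ generations is at most $0.24+0.01$. ∎

### 6.3 Unknown Biases and Rare Target

Let $h$ be awake and nonempty, with $G(h)>2t_0$. Then $\mathrm{close}(h)$ is beneficial. So $G$ decreases, and it becomes $0$ with probability at least $1/2$. The empty hypothesis has $G(\emptyset)>1$. One of its two closings has $G\le G(\emptyset)/2$, so it is left with probability at least $1/2$.

From any hypothesis, the set $\{h:G(h)\le2/N\}$ is therefore reached within two generations with probability at least $1/4$. It is never left: inside it, $G$ can increase only from a value of at most $2t_0$, and then by at most $1/N+\sigma$. Finally, $2/N\le\varepsilon/2$.

### 6.4 Unknown Biases and Common Target

Put $\gamma=N^{-6}$, and call $h$ *captured* if $G(h)\le-\gamma$.

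**Lemma 10 (Awake Start).** *From an awake hypothesis, a dormant or captured one is reached within $N^{O(1)}$ generations with probability $N^{-O(1)}$.*

*Proof.* If $h$ is nonempty and $G(h)\ge0$, closing is not deleterious, and $h$ becomes dormant within three generations with constant probability. If $h=\emptyset$ and $G(h)\ge0$, one of its closings has nonpositive cost, so $h$ becomes nonempty with constant probability.

Suppose $h\subseteq c$ and $G(h)<0$. Then $P(h)\ge25/N$. If $U(h)\ge3/4$, then $h$ is captured. Otherwise (3) and Lemma 1 give a lucky step that lowers $G$ by more than $\gamma$.

Finally suppose $G(h)<0$ and $h\not\subseteq c$, and wait until one of these two conditions fails. Until then $h$ is compatible and contains a free literal, whose deletion has nonpositive cost. Closing is not beneficial. So each generation deletes a literal with probability at least $\beta/(6n)$. Unless a mutant of the rarer kind is drawn, the only possible addition is a closing, and this ends the wait.

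By Markov's inequality, the wait ends within $24n^2/\beta$ generations, with no mutant of the rarer kind, with probability at least $3/4-24n^2\beta\ge1/2$. Deleting a free literal keeps $G$ negative. So the wait ends either at a nonempty $h$ with $G(h)\ge0$, or at some $h\subseteq c$ with $G(h)<0$. Both cases were treated above. ∎

**Lemma 11 (Dormant Start).** *From a dormant hypothesis, a captured one is reached within $N^{O(1)}$ generations with probability $N^{-O(1)}$.*

*Proof.* Suppose the program chooses uniformly among at most $M$ toggles. Then any $d\le M$ prescribed toggles are performed in the next $d$ generations, in some order, with probability at least
$$4^{-d}\,d!/M^d\ge(4e)^{-M}. \tag{9}$$
This is $N^{-O(1)}$ when $M=O(k)$.

If $n\le5+2k$, use (9) to make $h$ agree with $c$ on $x_2,\dots,x_n$. One lucky step then gives $c+y_1$, which has $G\le-P(c)\le-\gamma$.

Otherwise consider the following sequence of events.

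1. At most one lucky step makes $h$ mention $x_3$. Erase then empties the register and the data.
2. At most eight lucky steps produce the control part of Lemma 6. The program then reaches a usable data part $A$.
3. If $A$ is unripe, a lucky step adds a good data literal with $q\ge1/N$, which exists by (3). Now (7) holds. Further lucky steps produce the control part of Section 5.2, and by Corollary 1 the program reaches a ripe data part.
4. Now $A$ is ripe and $P(A\cup c)\ge N^{-5}$. Adding at most one good literal gives $V(A)\ge\frac12-\frac1N$. If then $V(A)<3/4$, a second good literal from (3) multiplies $V(A)$ by at least $1+25/N$. So at most two lucky steps give $V(A)\ge\frac12+\frac1N$.
5. Lucky steps put the program in Shuffle, and by (9) the register comes to agree with $c$.
6. Lucky steps make $h$ agree with $c$ on $x_2,\dots,x_5$, and a last one deletes $\bar y_1$.

The resulting hypothesis is compatible. It has $U\ge\frac12+\frac1N$ and $P\ge P(A\cup c)/2\ge N^{-5}/2$. By (2) it is captured, which also shows that the last step is not deleterious.

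The sequence uses $O(1)$ lucky steps and one application of (9). It also uses at most three runs of the program, each of at most $N^{585}$ instructions and each with nonnegative probes only. By Lemma 5, each run succeeds with conditional probability at least $0.99-10\lambda N^{585}\ge1/2$. ∎

**Lemma 12 (Stability).** *After capture, within an expected $4n^2/\beta^2$ generations, the performance reaches $1-\varepsilon$ and never again falls below it.*

*Proof.* Let $\kappa=N^{-7}$, and call $\ell$ *negligible* if $q_\ell\le\kappa$. Let $h^\circ$ be $h$ without its negligible literals. Then $|G(h)-G(h^\circ)|\le2n\kappa\le\gamma/50$, so at capture $G(h^\circ)\le-0.9\gamma$.

While this inequality holds, $G(h)\le-\gamma/2$. Thus $h$ is awake and compatible, the tolerance is $t_0$, and $2P(h)\ge\gamma/2$. Adding a wrong literal, or creating a contradiction, costs at least $\gamma/2$. By Lemma 1, adding a non-negligible free literal or deleting a non-negligible good one costs at least $\kappa\gamma/2>2t_0$. All these mutations are deleterious.

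So $h^\circ$ can change only by gaining a good literal or losing a free one. By Lemma 1, neither change increases $G(h^\circ)$, and the inequality persists. Each such change lowers $G(h)$ by at least $\kappa\gamma/2$ and is beneficial. One therefore occurs with probability at least $\beta^2/(4n)$ in every generation with $h^\circ\ne c^\circ$. After at most $n$ of them, $h^\circ=c^\circ$ permanently, and $\Pr[h\neq c]\le n\kappa\le\varepsilon/2$. ∎

## 7 Complexity Analysis for Evolution

Both algorithms satisfy Definition 1. Their tolerances lie between $t_{\min}=(\varepsilon/(200n))^{212}$ and $t_{\max}=\varepsilon/(100n)$, and $t_{\max}^{424}\le t_{\min}$. All weights are inverse polynomial. All computations take polynomial time; in particular, $\mathrm{GF}(2^k)$ has polynomial size and can be constructed by exhaustive search.

A generation evaluates at most $n+2$ hypotheses. By Hoeffding's inequality and a union bound,
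$$s=O\big(\sigma^{-2}\log(2ng/\delta)\big) \tag{10}$$
examples per hypothesis keep all estimates in $g$ generations within $\sigma/4$ of their means, with probability at least $1-\delta/2$. On this event the true process coincides with the accurate one.

**Theorem 1 (Known Biases).** *Let $\mathcal D$ be any product distribution whose biases are given to Algorithm 1. For every monotone target and every monotone initial hypothesis, after $100n\lceil\log_2(2/\delta)\rceil$ generations the algorithm holds a monotone conjunction $h$ with $\mathrm{Perf}_{\mathcal D}(h,c)\ge1-\varepsilon$, with probability at least $1-\delta$. It uses $O((n/\varepsilon)^{22}\log(2n/\delta))$ examples per hypothesis.*

*Proof.* By Section 6.1, Lemma 9 and the stability of final hypotheses, the accurate process fails with probability at most $\delta/2$. Apply (10) with $\sigma=N^{-11}$. ∎

The linear dependence on $n$ is optimal for additions, deletions and swaps of single variables. Under the uniform distribution, with $c=x_1$ and $\varepsilon<1/2$, only $h=c$ is accurate enough. Reaching it from $x_1\wedge\dots\wedge x_n$ takes $n-1$ generations.

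**Theorem 2 (Unknown Biases).** *There is an absolute constant $C$ such that the following holds for Algorithm 2, which is given only $n$ and $\varepsilon$. For every product distribution $\mathcal D$, every target conjunction and every initial conjunction, after $O((n/\varepsilon)^C\log(2/\delta))$ generations the algorithm holds a conjunction $h$ with $\mathrm{Perf}_{\mathcal D}(h,c)\ge1-\varepsilon$, with probability at least $1-\delta$. It uses $O((n/\varepsilon)^C\log(2/\delta))$ examples per hypothesis. Every neighborhood has at most three members, each within one literal of the current hypothesis.*

*Proof.* By Section 6.3 and Lemmas 10–12, there are $T=N^{O(1)}$ and $\pi=N^{-O(1)}$ with the following property. From any hypothesis, with probability at least $\pi$, the accurate process reaches within $T$ generations a state from which the performance stays at least $1-\varepsilon$. After $g=T\lceil\pi^{-1}\ln(2/\delta)\rceil$ generations, the probability that this has not happened is at most $\delta/2$. Apply (10) with $\sigma=t_0/2$. ∎

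**Corollary 2 (Limited Independence).** *There is an absolute constant $C'$ such that both theorems hold, with the algorithms run at accuracy $\varepsilon/2$, for all $r$-wise independent distributions with $r\ge C'\log(2n/\varepsilon)$. Algorithm 1 needs the biases only to within $\sigma/(64n)$.*

*Proof.* We use the argument of Even et al. [6]. Let $h$ be noncontradictory, and put $\mu=\sum_{\ell\in h}q_\ell$. We compare the probability of $h$ under $\mathcal D$ with its probability under the product distribution with the same biases.

If $\mu\le r/(2e)$, both probabilities lie between the inclusion–exclusion sums of orders $r-1$ and $r$. These sums differ by at most $\mu^r/r!\le2^{-r}$. Otherwise apply this to a subset of $h$ whose sum lies in $(r/(2e)-1,\,r/(2e)]$. It follows that both probabilities are at most $e^{1-r/(2e)}+2^{-r}$. For large $C'$, the difference is at most $\sigma/64$ in either case.

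Perturbing each bias by at most $\sigma/(64n)$ adds at most $\sigma/64$. By (1), every performance under $\mathcal D$ is then within $\sigma/4$ of the performance under one product distribution $\Pi$, which for Algorithm 1 has the supplied biases. By (10), all estimates are within $\sigma/2$ of the performances under $\Pi$. So the analysis of the accurate process for $\Pi$ applies, and the final performance under $\mathcal D$ is at least $1-\varepsilon/2-\sigma/4\ge1-\varepsilon$. ∎

## 8 Further Remarks

Evolving conjunctions in their natural representation under Boolean loss requires neither equal biases nor known biases. Some assumption on the distribution is necessary in Theorem 2, whatever the representation, by Feldman's lower bound [8]. By De Morgan's laws our results also hold for disjunctions. This supplies the mechanism for product distributions that was noted as missing in [1].

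Two questions remain open. Algorithm 2 passes through contradictory conjunctions, and we do not know whether monotone hypotheses suffice when the biases are unknown. We also made no attempt to reduce its exponents, and it would be interesting to obtain Theorem 2 with the number of generations of Theorem 1.
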